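\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\hh}{\mathcal{H}}
\newcommand{\ff}{\mathcal{F}}
\newcommand{\MH}{\mathcal{M}^*_{\mathcal{H}}}
\newcommand{\Li}{\mathrm{L}}
\newcommand{\CL}{\mathrm{L}_{\mathfrak{P}}}
\newcommand{\EE}{\mathbb{E}}

\title{The Mistake Curves of Ambiguous Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kosoy showed that the minimax number of mistakes in $N$ rounds of ambiguous online learning is bounded, linear, or between $\sqrt{N}$ and $O(\sqrt{N\log N})$, and asked to close the logarithmic gap. We determine, up to constant factors, all the functions that occur in this gap. They are exactly the non-decreasing functions $\varphi(N)=\Omega(\sqrt N)$ that satisfy the scaling law $\varphi(KN)=O(\varphi(N)\sqrt{K\log 2K})$, uniformly in $K$ and $N$. The scaling law is a new lower bound: it transfers the hardness of a class at any horizon to every shorter horizon. Conversely, we realize each such function by a class with two labels. In particular, there is a continuum of rates, such as $\sqrt{N\log\log N}$, while some monotone subadditive functions in the gap are impossible. The same classification holds for deterministic apple tasting.
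\end{abstract}

\section{Introduction}

In classical realizable online learning, the optimal number of mistakes is either bounded or equal to the horizon $N$. Ambiguous online learning, introduced by \citet{kosoy}, has a third possibility. Here, a hypothesis $h:X\to 2^Y$ lists the labels allowed at each instance. The learner predicts a set $\alpha$, sees one allowed label $y$, and succeeds when $y\in\alpha\subseteq h(x)$. A failure of the second inclusion is not observed. As a result, the minimax number of mistakes $\MH(N)$ for a class $\hh$ can be unbounded and yet sublinear. Kosoy proved that in this case
\begin{equation}
\label{eq_gap}
\lfloor\sqrt N\rfloor\le \MH(N)\le O\left(\sqrt{N\log 2N}\right)
\end{equation}
and listed the gap as an open question. We call $N\mapsto\MH(N)$ the \emph{mistake curve} of $\hh$.

Neither side of \eqref{eq_gap} can be improved by more than a constant for all classes, because both are attained by known classes from apple tasting. What remains is to say which curves lie between them. One might expect that the endpoints are the only well-behaved possibilities, so that the trichotomy sharpens to a list of four rates. Our construction rules this out:

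\begin{example}
\label{ex_allowed}
Let $g\ge1$ be any non-decreasing function s.t. $g(N)/\log 2N$ is non-increasing. Then, there is a class with two labels and $\MH(N)=\Theta(\sqrt{Ng(N)})$. Thus, $\sqrt N(\log N)^c$ occurs for every $c\in[0,1/2]$. So do $\sqrt{N\log\log N}$ and rates that exceed $\sqrt N$ by an arbitrarily slowly diverging factor.
\end{example}

One might then expect that anything goes, subject to the obvious constraints: a mistake curve is non-decreasing, and it is subadditive because a learner can be restarted. Our lower bound rules this out too:

\begin{example}
\label{ex_forbidden}
For $i\ge1$, let $K_i:=4^i$ and $N_i:=2^{K_i}$. Define
\[ \psi(N):=\max\left(\sqrt N,\ \sup_i\min\left(\frac{N}{\sqrt{N_i}},\,K_i\sqrt{N_i}\right)\right) \]
This function is non-decreasing and subadditive, and $\sqrt N\le\psi(N)\le\sqrt{N\log 2N}$. However, no class with a finite label set has $\MH=\Theta(\psi)$.
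\end{example}

Both examples follow from a single criterion. We prove that in a learnable class, multiplying the horizon by $K$ multiplies the number of mistakes by $O(\sqrt{K\log 2K})$, whichever horizon we start from. Starting from horizon 1, this is the upper bound in \eqref{eq_gap}. Read in the other direction, it is a lower bound. For instance, if a class forces $\Omega(\sqrt{N'\log N'})$ mistakes at some horizons $N'$, then it forces $\Omega(\sqrt{N\log N/\log\log N})$ mistakes at the horizons $N\approx N'/(\log N')^{10}$. We then prove that this scaling law, monotonicity and the bound $\Omega(\sqrt N)$ are the only constraints. Hence, apart from constants depending on the class, the description of the possible rates admits no further improvement.

\subsection*{Related Work}

The closest work after \cite{kosoy} concerns apple tasting \citep{hll}, whose deterministic version Kosoy embeds in the ambiguous setting. For randomized apple tasting, \citet{raman} show that the only rates are $\Theta(1)$, $\Theta(\sqrt N)$ and $\Theta(N)$. For deterministic learners, singletons have rate $\Theta(\sqrt N)$. \citet{chase} prove the upper bound $O(\sqrt{N\log N})$ for all Littlestone classes, and attain it by gluing together finite classes, one for each horizon. These results give the two endpoints of our classification. We borrow from Chase and Mehalel the idea of gluing, and also the rule of acting when a sum of exponential weights crosses a threshold.

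Apple tasting resembles building an $\epsilon$-net online. For offline $\epsilon$-nets, intermediate growth rates are known: see \cite{pachT} and especially \cite{kmp}, who give lower bounds for set systems of prescribed shallow-cell complexity. Our finite building blocks are random set systems, a method going back to \cite{kpw}. The form of our scaling law was suggested by the $O(K\log K)$ growth of VC dimension under $K$-fold unions \citep{behw}, and by the link between such unions and $\epsilon$-net constructions in \cite{ckm}. Our proof takes a different route. Online $\epsilon$-nets of Littlestone classes are studied by \citet{alonLLN}. Their bounds are in terms of the dimension, whereas we compare the optimal performance of one class at two scales.

We use the theory of partial concept classes from \cite{ahhm}, and the reduction to experts from \cite{bps}. At one point, our learner must guess an allowed label without being told whether the guess is right. That problem is studied by \citet{joshi} and \citet{pour}. Like Joshi et al., and like Kosoy's Weighted Aggregation Algorithm, we raise the weights of the hypotheses according to which we erred.

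The paper is organized as follows. Section~\ref{sec_setting} recalls the model and the facts we cite. Section~\ref{sec_inv} introduces an invariant that controls the mistake curve. Section~\ref{sec_main} states the classification. Section~\ref{sec_bea} describes the algorithm (BEA) behind the scaling law, and Section~\ref{sec_constr} describes the classes with prescribed curves. The longer proofs are in the appendices.

\section{Setting}
\label{sec_setting}

Let $X$ be a set, $Y$ a finite set, and $\hh\subseteq\{X\to2^Y\}$ a non-empty class, none of whose members is identically $\emptyset$. On round $t$, a deterministic learner sees $x_t\in X$, predicts $\alpha_t\subseteq Y$ and then sees $y_t\in Y$. The trace is \emph{compatible} with $h$ when $y_t\in h(x_t)$ for all $t$. Round $t$ is a \emph{mistake} relative to $h$ when $y_t\notin\alpha_t$ (overconfidence) or $\alpha_t\not\subseteq h(x_t)$ (underconfidence). We denote by $\MH(N)$ the least $m$ for which some learner makes at most $m$ mistakes relative to every $h\in\hh$, on every compatible trace of length $N$. The same guarantee then holds on shorter traces.

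Logarithms are to base 2. For functions on the positive integers, $\varphi=\Theta(\psi)$ means that $c\psi\le\varphi\le C\psi$ for some constants $c,C>0$. Unless stated otherwise, constants may depend on the class.

For a class $\ff$ of partial functions, a \emph{shattered tree} is a perfect binary tree of the following kind. Each internal vertex carries an instance, the two edges below it carry distinct values, and each root-to-leaf path agrees with some member of $\ff$. The \emph{Littlestone dimension} $\Li(\ff)$ is the supremum of the depths of such trees, and $\Li(\emptyset):=-1$. We write $\CL(\hh)$ for the Littlestone dimension of $\hh$, where the value $\emptyset$ is read as ``undefined''.

We use the following from \cite{kosoy}. The numbering is that of the arXiv version.

\begin{theorem}[Kosoy, Theorems 4.1 and 4.4, Corollaries 4.3 and 4.6]
\label{thm_kosoy}
If $\MH$ is unbounded, then $\MH(N)\ge\lfloor\sqrt N\rfloor$ for all $N$. If $\CL(\hh)=\infty$, then $\MH(N)=N$. If $\CL(\hh)<\infty$, then\footnote{Only the dependence on $N$ matters to us. It is enough to have Theorem 4.4 with $|Y|$ in place of the pivot dimension.} $\MH(N)=O(\sqrt{N\log 2N})$.
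\end{theorem}

We also use a standard counting lemma (see \citealp{bps}, and Lemma 6.2 in \citealp{kosoy}).

\begin{lemma}
\label{lem_experts}
Let $\ff$ be a class of partial functions taking at most $q$ values, with $\Li(\ff)\le d$. For every $Q$, there is a set of at most $(1+qQ)^d$ ``experts'', mapping sequences of instances to values, with the following property. For any $f\in\ff$ and any $x_1,\dots,x_m$ in its domain with $m\le Q$, some expert $e$ satisfies $e(x_1,\dots,x_t)=f(x_t)$ for all $t\le m$.

In particular, a deterministic procedure making at most $Q$ adaptive queries to a member of $\ff$ has at most $(1+qQ)^d$ transcripts in which all the answers are defined.
\end{lemma}

Indeed, an expert runs the Standard Optimal Algorithm, with at most $d$ prescribed corrections.

\section{A Combinatorial Invariant}
\label{sec_inv}

Our invariant isolates the factor $\MH(N)^2/N$. It comes from a simple game.

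\begin{definition}
Let $\ff$ be a class of partial functions from a set of ``items'' to $\{0,1\}$. A \emph{screener} is a deterministic algorithm that receives items $w_1,w_2,\dots$ and immediately \emph{accepts} or \emph{rejects} each one. Items may repeat.

A function $f\in\ff$ is \emph{live} when it is defined on all the items so far and equals 0 on all the rejected items. Its \emph{load} is the number of accepted rounds $t$ with $f(w_t)=1$.

For $n\ge1$, a screener is \emph{$(n,k)$-good} when the following holds after every finite sequence of items: if at most $n$ rounds were accepted and $f$ is live, then at most $n$ rounds were rejected and the load of $f$ is at most $k$. The \emph{screening number} $\kappa_\ff(n)$ is the least $k$ for which an $(n,k)$-good screener exists.
\end{definition}

Accepting everything shows that $\kappa_\ff(n)\le n$. We refer to $n$ as the \emph{budget}.

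Given $h\in\hh$, define a partial function on $X\times Y\times Y$ by
\[ f_h(x,y,z):=\begin{cases} \text{undefined} & \text{if } y\notin h(x),\\ 0 & \text{if } y\in h(x)\text{ and } z\in h(x),\\ 1 & \text{if } y\in h(x)\text{ and } z\notin h(x)\end{cases} \]
Let $\ff_\hh:=\{f_h\mid h\in\hh\}$ and $\kappa_\hh:=\kappa_{\ff_\hh}$. Conceptually, the item $(x,y,z)$ asks whether we dare to include $z$ in a prediction at $x$, given that $y$ is allowed there. Rejections correspond to overconfidence mistakes, and load corresponds to underconfidence mistakes.

If $\CL(\hh)<\infty$ then $\Li(\ff_\hh)<\infty$. Indeed, each path of a shattered $\ff_\hh$-tree of depth $D$ is determined by $D$ adaptive queries to some $h\in\hh$. By Lemma~\ref{lem_experts}, $2^D\le(1+2^{|Y|}D)^{\CL(\hh)}$, which bounds $D$.

The next two propositions translate between screening numbers and mistakes. Their proofs are in Appendix~\ref{apx_translate}.

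\begin{proposition}
\label{prp_lower}
If $n\ge\max(1,\MH(N))$ and $2n+1\le N$, then $\kappa_\hh(n)\le 6n\MH(N)/N$.
\end{proposition}

\begin{proposition}
\label{prp_upper}
If $\CL(\hh)<\infty$, then there is $C>0$ s.t. for all integers $N\ge1$ and $n\ge\sqrt N$,
\[ \MH(N)\le C\left(n+\frac{\kappa_\hh(n)N}{n}\right) \]
\end{proposition}

\section{Main Results}
\label{sec_main}

We begin with the lower bound.

\begin{theorem}
\label{thm_scaling}
If $\CL(\hh)<\infty$, then there is $c>0$ s.t. for all $1\le N\le N'$,
\[ \MH(N)\ge c\cdot\MH(N')\sqrt{\frac{N}{N'\log(2N'/N)}} \]
\end{theorem}

(See Section~\ref{sec_bea} for the proof.) By Theorem 4.1 of \cite{kosoy}, $\MH(N)$ is the largest rank of an ambiguous shattered tree of depth at most $N$. So, Theorem~\ref{thm_scaling} complements the trimming theorem (Theorem 4.2) of that paper. Trimming a tree of large rank to depth $N$ guarantees rank $\lfloor\sqrt N\rfloor$. Here, the guarantee improves with the ratio between the rank of the original tree and the square root of its depth.

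\begin{definition}
A positive function $\varphi$ on the positive integers is \emph{admissible} when it is non-decreasing, $\varphi(N)=\Omega(\sqrt N)$, and there is $\Gamma\ge1$ s.t. for all $1\le N\le N'$,
\begin{equation}
\label{eq_adm}
\varphi(N')\le\Gamma\varphi(N)\sqrt{\frac{N'}{N}\log\frac{2N'}{N}}
\end{equation}
\end{definition}

Next, we show that there are no other restrictions.

\begin{theorem}
\label{thm_constr}
For every admissible $\varphi$, there is a countable class $\hh$ over a countable domain, whose hypotheses only take the values $\{1\}$ and $\{0,1\}$, s.t. $\MH=\Theta(\varphi)$.
\end{theorem}

(See Section~\ref{sec_constr} for the class and Appendix~\ref{apx_constr} for the proof.) Combining the two theorems, we get the classification.

\begin{corollary}
\label{crl_class}
Up to constant factors, the mistake curves of classes with finite label sets are exactly $0$, $1$, $N$ and the admissible functions.
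\end{corollary}

\begin{proof}
Restarting the learner gives $\MH(N)\le N\MH(1)$, so a bounded curve is either $0$ or $\Theta(1)$. An unbounded curve is $N$ or admissible, by Theorems~\ref{thm_kosoy} and~\ref{thm_scaling}. Conversely, the curves $0$, $1$ and $N$ are realized by one, two and all of the functions $\mathbb N\to\{\{1\},\{0,1\}\}$, respectively. The rest is Theorem~\ref{thm_constr}.
\end{proof}

Randomization changes $\MH$ by at most a factor depending on the class \citep[Proposition 4.7]{kosoy}. Hence, the same list describes randomized ambiguous learners.

We can now verify the examples from the introduction. In Example~\ref{ex_allowed}, we have
\[ \frac{g(N')}{g(N)}\le\frac{\log 2N'}{\log 2N}\le\log\frac{2N'}{N} \]
so $\sqrt{Ng(N)}$ is admissible. In Example~\ref{ex_forbidden}, $\psi(N)/N$ is non-increasing, which implies subadditivity. The $i$-th minimum is at most $\sqrt{K_iN}$, and it exceeds $\sqrt N$ only when $\log N>K_i$. This gives the upper bound on $\psi$. Finally, $\psi(N_i)=\sqrt{N_i}$ and $\psi(K_iN_i)\ge K_i\psi(N_i)$, which violates \eqref{eq_adm} for large $i$.

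\section{Budget Extension Algorithm}
\label{sec_bea}

Theorem~\ref{thm_scaling} is a consequence of the following property of screening numbers.

\begin{theorem}
\label{thm_core}
For every $d$ there is $C_d>0$ s.t. whenever $\Li(\ff)\le d$, $n\ge1$ and $n'\ge8n$,
\[ \kappa_\ff(n')\le C_d\,\kappa_\ff(n)\log\frac{n'}{n} \]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm_scaling}]
A bounded curve is $0$ or $\Theta(1)$, so assume that $\MH$ is unbounded. By Theorem~\ref{thm_kosoy}, $\MH(N)\ge\sqrt N/2$ for all $N\ge1$, and $2\MH(N)+1\le N$ for all $N\ge N_0$. For $N<N_0$, the claim follows from the upper bound in Theorem~\ref{thm_kosoy}.

For $N\ge N_0$, let $K:=N'/N$, $n:=\MH(N)$ and $n':=\lceil 8n\sqrt{K\log 2K}\rceil$. Notice that $n'\ge\sqrt{N'}$. By Proposition~\ref{prp_lower}, $\kappa_\hh(n)\le6n^2/N$. By Theorem~\ref{thm_core}, $\kappa_\hh(n')=O(n^2\log(2K)/N)$. By Proposition~\ref{prp_upper},
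\[ \MH(N')=O\left(n'+\frac{n^2K\log 2K}{n'}\right)=O\left(n\sqrt{K\log 2K}\right) \qedhere \]
\end{proof}

To prove Theorem~\ref{thm_core}, we turn an $(n,\kappa_\ff(n))$-good screener $\Sigma$ into a screener with budget $n'$. We call it the Budget Extension Algorithm (Algorithm~\ref{alg_bea}).

The BEA runs $\Sigma$ on a random subsample, and rejects any item that $\Sigma$ is likely to reject. If some $f$ nevertheless acquires a large load, we would like to condition the subsample on containing many rounds with $f=1$, and conclude that $\Sigma$ accepts too many of them. The obstacle is that sampling one such round can cause $\Sigma$ to reject the later ones. Therefore, the BEA has a second rule, which prevents these rounds from influencing each other too much. This is where the Littlestone dimension enters.

\paragraph{The copy.}
Let $p:=n/(4n')$, and let $Z_1,Z_2,\dots$ be independent Bernoulli variables with mean $p$. We maintain a copy of $\Sigma$, which is fed only some of the items. It is \emph{active} as long as it has accepted fewer than $n$ items. Let $I_t$ (resp. $J_t$) be the indicator of the event that the copy is active at the start of round $t$ and would accept (resp. reject) $w_t$. If the BEA rejects $w_t$, the item is fed to the copy when $J_t=1$. If the BEA accepts $w_t$, it is fed to the copy when $I_t=Z_t=1$.

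The BEA never draws the $Z_t$. It only tracks the distribution of the copy, so it is deterministic. From now on, ``accepted round'' means a round accepted by the BEA.

\paragraph{Influences.}
The variable $I_t$ is a function of the $Z_s$ for accepted $s<t$. Expand it in the orthonormal $p$-biased Fourier basis (see e.g. \citealp{odonnell}):
\[ I_t=\sum_T\widehat{I_t}(T)\prod_{s\in T}\frac{Z_s-p}{\sqrt{p(1-p)}} \]
For accepted $s<t$, define the \emph{influence} of $s$ on $t$ by
\[ a(s,t):=\sum_{T\ni s}\frac{\widehat{I_t}(T)^2}{|T|} \]
By Parseval's identity, $\sum_s a(s,t)\le1$. For an integer $\rho\ge1$, call $(s,t)$ a \emph{$\rho$-edge} when $a(s,t)\ge2^{-\rho}$. At most $2^\rho$ such edges end at any given $t$.

\paragraph{Claims.}
For a non-empty set $B$ of accepted rounds, let
\begin{align*}
V(B)&:=\{f\in\ff\mid f\text{ is live after round }\max B\text{, and }f(w_s)=1\text{ for all }s\in B\}\\
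\delta(B)&:=\Li(V(B))
\end{align*}
We say that $B$ \emph{claims} a round $t>\max B$ when no earlier round claimed by $B$ was rejected, and
\[ \Li(\{f\in V(B)\mid f(w_t)=1\})=\delta(B)\ge0 \]

\paragraph{Chains and clusters.}
A \emph{$\rho$-chain ending at $t$} is a set of accepted rounds $t_0<\dots<t_j=t$ with $0\le j\le d$, in which consecutive rounds form $\rho$-edges. A $\rho$-edge $(s,t)$ is \emph{flat} when some $\rho$-chain ending at $s$ claims $t$. Otherwise, it is \emph{steep}. Let $G_\rho$ be the undirected graph of flat $\rho$-edges on the accepted rounds. Notice that $G_\rho\subseteq G_{\rho+1}$, and that the part of $G_\rho$ on rounds up to $t$ is known after round $t$.

Suppose that $t$ is accepted, $f$ is live after round $t$, and $f(w_t)=1$. Consider the connected component of $t$ in the subgraph of $G_\rho$ induced on the accepted rounds $s\le t$ with $f(w_s)=1$. If it has at most $2^\rho$ elements, we call it a \emph{$\rho$-cluster ending at $t$}. Different $f$ may give different clusters.

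\begin{algorithm}[t]
\caption{Budget Extension Algorithm (BEA)}\label{alg_bea}
Every set of rounds starts with mass $0$\;
\For{$t=1,2,\dots$}{
  Receive $w_t$, and let $m_t$ be the total mass of the sets that claim $t$\;
  \eIf{$\EE[J_t]\ge1/4$ \textbf{or} $m_t\ge1$}{
    Reject\;
    Set to $0$ the mass of every set that claims $t$\;
  }{
    Accept\;
    Multiply by $5/4$ the mass of every set that claims $t$\;
    \For{$\rho\ge1$}{
      Divide new mass $2^{-\rho-3}$ equally among the $\rho$-chains ending at $t$\;
      Divide new mass $2^{-\rho-3}$ equally among the $\rho$-clusters ending at $t$, if any\;
    }
  }
  Update the distribution of the copy\;
}
\end{algorithm}

In Appendix~\ref{apx_bea} we show that the BEA certifies Theorem~\ref{thm_core}.

\section{Prescribed Curves and Apple Tasting}
\label{sec_constr}

The class in Theorem~\ref{thm_constr} is glued from finite set systems. Each of them has to be hard at one budget, and as easy as Theorem~\ref{thm_core} permits at all smaller budgets. The two parts of the following lemma provide these two properties.

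\begin{lemma}
\label{lem_random}
Let $m$ be even and $1\le k\le m/4$. On any set of $m$ points, there is a family $\mathcal S$ of $k$-element subsets s.t.
\begin{enumerate}
\item[(i)] Every set of $m/2$ points contains a member of $\mathcal S$.
\item[(ii)] For every non-empty set $W$ of at most $m/2$ points, at most $|W|/4$ members $S\in\mathcal S$ satisfy
\[ |S\cap W|\ge40+\frac{3k}{\log(m/|W|)} \]
\end{enumerate}
\end{lemma}

(See Appendix~\ref{apx_constr} for the proof.) Fix an admissible $\varphi$, rescaled so that $\varphi(N)\ge\sqrt N$. Denote
\[ g(N):=\frac{\varphi(N)^2}{N},\qquad N_i:=\min\{N\mid\varphi(N)\ge2^i\},\qquad k_i:=\lceil g(N_i)\rceil \]
By \eqref{eq_adm}, $1\le g(N)=O(\log 2N)$. Since $N_i\le4^i$, we get $k_i=O(i)$ and $N_i=\Omega(4^i/i)$. So, we can fix $i_0$ s.t. $k_i\le2^{i-2}$ and $N_i>2^i$ for all $i\ge i_0$.

For each $i\ge i_0$, take a set $X_i$ of $2^i$ points, and a family $\mathcal S_i$ on it given by Lemma~\ref{lem_random} with $k=k_i$. Let $X$ be the disjoint union of the $X_i$. Our class is
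\[ \hh_\varphi:=\Big\{h_S\;\Big|\;S\in\bigcup_{i\ge i_0}\mathcal S_i\Big\},\qquad h_S(x):=\begin{cases}\{1\}&\text{if }x\in S,\\ \{0,1\}&\text{if }x\notin S\end{cases} \]

In apple tasting, hypotheses are binary and the label is revealed only when the learner predicts 1. By Corollary 7.3 of \cite{kosoy}, the deterministic mistake curve of a binary class equals the ambiguous mistake curve of its image under $h(x)\mapsto\{h(x),1\}$. The classes realizing the curves in Corollary~\ref{crl_class} are all such images. Therefore,

\begin{corollary}
Up to constant factors, the mistake curves of deterministic realizable apple tasting are exactly $0$, $1$, $N$ and the admissible functions.
\end{corollary}

\section{Conclusion}

We described the middle branch of Kosoy's trichotomy up to constant factors. It contains a continuum of rates, and its only additional constraint is a scaling law between horizons. The law comes from the fact that the screening number of a Littlestone class grows at most logarithmically in the ratio of budgets, starting from any budget. Random set systems show that this is sharp. Some questions remain:

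\begin{itemize}
\item Our proof of Theorem~\ref{thm_core} gives a constant $C_d$ of order $d^{O(d)}$. We don't know the true dependence on $d$.
\item The construction is probabilistic. It would be interesting to find a natural class with an intermediate rate, such as $\sqrt{N\log\log N}$.
\item The proof of Proposition~\ref{prp_upper} uses the finiteness of $Y$. We have not determined whether the scaling law holds for infinite label sets.
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Alon et al.(2021a)]{alonLLN}
N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. In \emph{STOC}, 2021.

\bibitem[Alon et al.(2021b)]{ahhm}
N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.

\bibitem[Ben-David et al.(2009)]{bps}
S. Ben-David, D. P\'al and S. Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

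\bibitem[Blumer et al.(1989)]{behw}
A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36, 1989.

\bibitem[Chase and Mehalel(2024)]{chase}
Z. Chase and I. Mehalel. Deterministic apple tasting. arXiv:2410.10404, 2024.

\bibitem[Csik\'os et al.(2018)]{ckm}
M. Csik\'os, A. Kupavskii and N. Mustafa. Optimal bounds on the VC-dimension. arXiv:1807.07924, 2018.

\bibitem[Helmbold et al.(2000)]{hll}
D. Helmbold, N. Littlestone and P. Long. Apple tasting. \emph{Information and Computation}, 161, 2000.

\bibitem[Joshi et al.(2025)]{joshi}
N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma and N. Srebro. Learning to answer from correct demonstrations. arXiv preprint, 2025.

\bibitem[Koml\'os et al.(1992)]{kpw}
J. Koml\'os, J. Pach and G. Woeginger. Almost tight bounds for $\epsilon$-nets. \emph{Discrete \& Computational Geometry}, 7, 1992.

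\bibitem[Kosoy(2025)]{kosoy}
V. Kosoy. Ambiguous online learning. arXiv:2506.19810, 2025. Also in \emph{COLT}, PMLR 336:4229--4266, 2026.

\bibitem[Kupavskii et al.(2016)]{kmp}
A. Kupavskii, N. Mustafa and J. Pach. New lower bounds for $\epsilon$-nets. In \emph{SoCG}, 2016.

\bibitem[O'Donnell(2014)]{odonnell}
R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Pach and Tardos(2013)]{pachT}
J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. \emph{Journal of the AMS}, 26:645--658, 2013.

\bibitem[Pour et al.(2026)]{pour}
A. F. Pour, F. Mansouri and S. Ben-David. Learning with multiple correct answers -- regret bounds under different feedback models. arXiv:2602.09402, 2026.

\bibitem[Raman et al.(2024)]{raman}
V. Raman, U. Subedi, A. Raman and A. Tewari. Apple tasting: combinatorial dimensions and minimax rates. In \emph{COLT}, 2024.

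\end{thebibliography}

\appendix

\section{Mistakes and Screening Numbers}
\label{apx_translate}

This appendix contains the proofs of Propositions~\ref{prp_lower} and~\ref{prp_upper}.

For the former, we show a learner the same instance many times, so that one unit of load costs it many mistakes.

\begin{proof}[Proof of Proposition~\ref{prp_lower}]
Let $A$ be an optimal learner for horizon $N$, and let $r:=\lfloor N/(2n+1)\rfloor\ge N/(6n)$. Our screener simulates a single run of $A$. On the item $(x,y,z)$, it presents $x$ to $A$ up to $r$ times. As long as the prediction contains $z$, it replies with the label $y$. At the first prediction that omits $z$, it replies with $z$ and rejects the item. If there is no such prediction, it accepts.

If $f_h$ is live, the simulated trace is compatible with $h$. Each rejection produces an overconfidence mistake, and each unit of load produces $r$ underconfidence mistakes.

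Suppose that at most $n$ items were accepted and $f_h$ is live. An $(n+1)$-th rejection would occur within $(2n+1)r\le N$ simulated rounds, contradicting $\MH(N)\le n$. Hence, there are at most $n$ rejections and the whole trace has length at most $N$. The load is therefore at most $\MH(N)/r$.
\end{proof}

For the converse, we run a screener on a random subsample and predict the labels it is unlikely to reject. To form items, we need a label that is allowed at the current instance. We guess one, and call it the ``hint''. False hints will be so rare that, with constant probability, the screener sees none of them.

\begin{proof}[Proof of Proposition~\ref{prp_upper}]
We may assume that $N$ is large in terms of $\hh$. By Theorem~\ref{thm_kosoy}, we may also assume that $n\le N^{5/8}$. Denote
\[ L:=\CL(\hh),\qquad \ell:=16L+8,\qquad \beta:=2^{-\ell-2},\qquad p:=\beta n/N \]
Lemma~\ref{lem_experts} gives at most $N^{2L}$ experts for $\hh$ and horizon $N$. Each starts with weight 1. The learner also tracks the distribution of a randomly fed copy of an $(n,\kappa_\hh(n))$-good screener. In this proof, the copy is called \emph{active} when it has accepted fewer than $n$ items and rejected at most $n$.

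\emph{The learner.} Round $t$ is \emph{clear} when there is a label $\hat y_t$ (the hint) s.t. the experts whose current output omits $\hat y_t$ carry less than an $N^{-3/4}$ fraction of the weight. The unclear rounds are passed to a separate learner, which sees only them and is optimal for horizon $\lfloor N^{7/8}\rfloor$. On a clear round, predict
\[ \alpha_t:=\{z\in Y\mid\Pr[\text{the copy is active and would reject }(x_t,\hat y_t,z)]<\beta\} \]
and update as follows, using fresh independent randomness.
\begin{itemize}
\item If $y_t\notin\alpha_t$, toss a fair coin. On heads, feed $(x_t,\hat y_t,y_t)$ to the copy, provided it is active and would reject this item. In any case, multiply by $N^{1/8}$ the weights of the experts that omit $\hat y_t$.
\item If $y_t\in\alpha_t$, toss a coin with heads probability $p$, and draw a uniform $z\in Y$. On heads, feed $(x_t,\hat y_t,z)$ to the copy, provided it is active and would accept this item. In any case, multiply by $1+N^{-1/4}$ the weights of the experts that omit $\hat y_t$.
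\end{itemize}
On every round, clear or not, the experts that omit $y_t$ get weight 0. The predictions use only probabilities, so this learner is deterministic. Fix $h\in\hh$ and a compatible trace of length $N$.

\emph{Overconfidence on clear rounds.} The copy rejects at most $n+1$ items. Each clear round with $y_t\notin\alpha_t$ increases its expected number of rejections by at least $\beta/2$. So, there are at most $4n/\beta$ such rounds.

\emph{Unclear rounds and false hints.} Let $u$ be the number of unclear rounds. Call a hint \emph{false} when $\hat y_t\notin h(x_t)$. Let $\ell_1$ and $\ell_2$ count the false hints on rounds with $y_t\notin\alpha_t$ and $y_t\in\alpha_t$, respectively. Together, the clear rounds multiply the total weight by at most
\[ (1+N^{-5/8})^{4n/\beta}(1+N^{-1})^N\le e^{4/\beta+1}\le N \]
Each unclear round multiplies it by at most $1-N^{-3/4}$. Comparing the weight of an expert that agrees with $h$ to the total weight, we get
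\[ N^{\ell_1/8}(1+N^{-1/4})^{\ell_2}\le N^{2L+1}(1-N^{-3/4})^u \]
Hence, $\ell_1\le\ell$, $\ell_2=O(N^{1/4}\log N)$ and $u=O(N^{3/4}\log N)$. For large $N$, this implies $p\ell_2\le1/4$ and $u\le N^{7/8}$. By Theorem~\ref{thm_kosoy}, the unclear rounds contribute $O(N^{7/16}\sqrt{\log N})=O(n)$ mistakes. The rounds with false hints also contribute $O(n)$.

\emph{The remaining mistakes.} Let $E$ be the event that the coin shows tails on every round with a false hint. Then, $\Pr[E]\ge2^{-\ell}(1-p\ell_2)\ge3\beta$. On $E$, the function $f_h$ is live for the copy. So, on $E$ the copy rejects at most $n$ items, and the load of $f_h$ is at most $\kappa_\hh(n)$. By Markov's inequality, the copy reaches $n$ acceptances with probability at most $pN/n=\beta$.

Consider a clear round $t$ with $\hat y_t\in h(x_t)$, $y_t\in\alpha_t$ and some $z\in\alpha_t\setminus h(x_t)$. With probability at least $3\beta-\beta-\beta=\beta$, the event $E$ holds, the copy is active, and it would accept $(x_t,\hat y_t,z)$. This is independent of the randomness of round $t$. Therefore, round $t$ adds at least $\beta p/|Y|$ to the expectation of $\mathbf 1_E$ times the load of $f_h$. The number of such rounds is then at most
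\[ \frac{|Y|\kappa_\hh(n)}{\beta p}=\frac{|Y|}{\beta^2}\cdot\frac{\kappa_\hh(n)N}{n} \qedhere \]
\end{proof}

\section{Load Bound for the BEA}
\label{apx_bea}

Here we prove Theorem~\ref{thm_core}. Fix a finite sequence of items on which the BEA accepts at most $n'$ rounds, and fix some $f$ that is live at the end. Let $U$ be the set of accepted rounds $t$ with $f(w_t)=1$. We need to bound the number of rejections, and the load $|U|$.

The copy only rejects items that the BEA rejects. So, $f$ is live for the copy, for every value of $Z$. Consequently, the copy always rejects at most $n$ items and accepts at most $\kappa_\ff(n)$ rounds of $U$.

\begin{lemma}
\label{lem_budget}
The BEA rejects at most $n'$ rounds. Moreover, $\EE[I_t]\ge1/2$ for every accepted $t$.
\end{lemma}

\begin{proof}
Each round with $\EE[J_t]\ge1/4$ adds at least $1/4$ to the expected number of rejections by the copy. So, there are at most $4n\le n'/2$ such rounds. An accepted round increases the total mass by at most $1/4+1/4$, and a round with $m_t\ge1$ decreases it by at least 1. So, there are at most $n'/2$ rounds with $m_t\ge1$.

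The expected number of items accepted by the copy is at most $pn'=n/4$. Hence, it becomes inactive with probability at most $1/4$. For an accepted $t$, we get $\EE[I_t]\ge3/4-\EE[J_t]\ge1/2$.
\end{proof}

The masses ensure that chains and clusters claim few accepted rounds. The point is that there are only $2^{O(\rho)}$ of them per round, regardless of $n'$.

\begin{lemma}
\label{lem_claims}
There is an integer $b\ge1$, depending only on $d$, s.t. every $\rho$-cluster claims at most $b\rho$ accepted rounds.
\end{lemma}

\begin{proof}
Suppose that a set receives mass at least $2^{-\rho-3}/Q$. Just before the $j$-th accepted round that it claims, its mass has grown by the factor $(5/4)^{j-1}$ and is still less than 1. Hence,
\begin{equation}
\label{eq_claims}
j\le4(\rho+4+\log Q)
\end{equation}
At most $\sum_{i\le d}2^{\rho i}\le2^{(d+1)\rho}$ $\rho$-chains end at any given round. By \eqref{eq_claims}, each claims at most $4(d+6)\rho$ accepted rounds. So, the degrees of $G_\rho$ are at most
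\[ \Delta:=2^\rho+4(d+6)\rho\,2^{(d+1)\rho} \]
The $\rho$-cluster ending at $t$ that comes from a function $f'$ can be found by breadth-first search from $t$. The search queries $f'(w_s)$ for the neighbors $s\le t$ of each vertex found, which takes at most $2^\rho\Delta$ queries. All the answers are defined, since $f'$ is live after round $t$. By Lemma~\ref{lem_experts}, at most $(1+2^{\rho+1}\Delta)^d$ $\rho$-clusters end at $t$. The logarithm of this number is at most $\rho$ times a constant depending on $d$. Now apply \eqref{eq_claims} again.
\end{proof}

On the other hand, a failure to claim forces the dimension to drop.

\begin{lemma}
\label{lem_drop}
Let $\emptyset\ne B\subseteq B'\subseteq U$. Then, $0\le\delta(B')\le\delta(B)\le d$. If $\delta(B')=\delta(B)$, then $B$ claims every $t\in B'$ with $t>\max B$.
\end{lemma}

\begin{proof}
The inequalities hold because $f\in V(B')\subseteq V(B)$. Assume that the dimensions are equal, and consider $t\in B'$ with $t>\max B$. Every member of $V(B')$ equals 1 on $w_t$, so the dimension condition for claiming $t$ holds.

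Suppose that $B$ claimed a rejected round $s<t$. Every member of $V(B')$ equals 0 on $w_s$. So, both restrictions of $V(B)$ at $w_s$, to the value 0 and to the value 1, have dimension $\delta(B)$. Joining their shattered trees at a root labeled $w_s$ gives $\Li(V(B))>\delta(B)$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem_color}
For every $\rho\ge1$, there is a coloring $\chi_\rho:U\to\{0,\dots,d\}$ that gives different colors to the endpoints of each steep $\rho$-edge inside $U$.
\end{lemma}

\begin{proof}
Suppose that $t_0<\dots<t_{d+1}$ is a path of steep $\rho$-edges in $U$. For $i\le d$, the set $\{t_0,\dots,t_i\}$ is a $\rho$-chain ending at $t_i$, so it doesn't claim $t_{i+1}$. By Lemma~\ref{lem_drop}, $\delta$ drops $d+1$ times along the prefixes of the path, which is impossible. So, we can let $\chi_\rho(t)$ be the largest number of edges in an increasing path of steep $\rho$-edges in $U$ that ends at $t$.
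\end{proof}

The next lemma is the main step. It finds a constant fraction of $U$ inside which the influences on each round decay exponentially. We separate the flat edges by repeatedly passing to connected components, and we separate the steep edges by the colorings. Although there are many scales $\rho$, the recursion has depth at most $d$.

\begin{lemma}
\label{lem_sparse}
There are a constant $b_0\ge1$, depending only on $d$, and a set $S\subseteq U$ with $|S|\ge(3d+3)^{-d}|U|$, s.t. for all $t\in S$ and all integers $\rho\ge1$,
\begin{equation}
\label{eq_sparse}
|\{s\in S\mid s<t\text{ and }a(s,t)\ge2^{-\rho}\}|\le b_0\rho
\end{equation}
\end{lemma}

\begin{proof}
Assume that $U\neq\emptyset$. For $B\subseteq U$, denote $\rho_B:=\lfloor|B|/(4b)\rfloor$. Choose $b_0\ge4b$ s.t. $|B|>b_0$ implies $|B|\le2^{\rho_B}$. Denote $U_{\le t}:=U\cap[1,t]$.

We construct a rooted tree of subsets of $U$, called \emph{blocks}. The root is $U$. A block $B$ is a leaf when $|B|\le b_0$. Otherwise, let $B^-$ consist of the earliest $\lfloor|B|/2\rfloor$ rounds of $B$. The children of $B$ are the connected components of the subgraph of $G_{\rho_B}$ induced on $B^-$.

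\emph{Children are clusters.} We show by induction that for every non-leaf block $B$,
\begin{equation}
\label{eq_closed}
\text{no edge of $G_{\rho_B}$ joins $B$ to $U_{\le\max B}\setminus B$}
\end{equation}
This is trivial for the root. Assume it for $B$, and let $D$ be a child of $B$. Suppose that $s\in U_{\le\max D}$ is adjacent to $D$ in $G_{\rho_B}$. By \eqref{eq_closed}, $s\in B$. Since $s\le\max D$, we get $s\in B^-$, and hence $s\in D$. Thus, $D$ is the component of $\max D$ in the subgraph of $G_{\rho_B}$ induced on $U_{\le\max D}$. If $D$ is not a leaf, this implies \eqref{eq_closed} for $D$, because $G_{\rho_D}\subseteq G_{\rho_B}$. Since $|D|\le|B|\le2^{\rho_B}$, it also shows that $D$ is a $\rho_B$-cluster.

\emph{The depth is at most $d$.} By Lemma~\ref{lem_claims}, a child $D$ of $B$ claims at most $b\rho_B\le|B|/4$ accepted rounds. But, at least $|B|/2$ rounds of $B$ come after $\max D$. By Lemma~\ref{lem_drop}, $\delta(D)>\delta(B)$. Since $0\le\delta\le d$ on blocks, the tree has depth at most $d$. We always have $|B^-|\ge|B|/3$, so the leaves contain at least $3^{-d}|U|$ rounds in total.

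\emph{Choosing $S$.} To each round $t$ lying in a leaf, assign the sequence of colors $\chi_{\rho_B}(t)$, where $B$ runs over the non-leaf blocks containing $t$, starting from the root. Pad the sequence with zeros to length $d$. Let $S$ be the set of rounds with the most common sequence. Then, $|S|\ge(d+1)^{-d}3^{-d}|U|$.

Consider a $\rho$-edge $(s,t)$ inside $S$, and let $B$ be the smallest block containing both endpoints. If $B$ is a leaf, then $|B|\le b_0$. Otherwise, $s$ and $t$ lie in different children of $B$, so $(s,t)$ is not a flat $\rho_B$-edge. Also, $\chi_{\rho_B}(s)=\chi_{\rho_B}(t)$, so it is not a steep $\rho_B$-edge. Hence, $\rho_B<\rho$ and $|B|<4b\rho$. In both cases, $|B|\le b_0\rho$. The blocks containing $t$ are nested, so all such $s$ lie in a single block of size at most $b_0\rho$.
\end{proof}

Conditioning on $Z_s=1$ for $i$ different rounds can magnify influences by about $p^{-i}$. To compensate, we thin out $S$ by a factor of order $\log(1/p)$. This is the source of the logarithm in Theorem~\ref{thm_core}.

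\begin{proof}[Proof of Theorem~\ref{thm_core}]
Let $S$ be as in Lemma~\ref{lem_sparse}. Denote $\lambda:=\lceil\log(50/p)\rceil$ and $\gamma:=1/(4b_0\lambda)$.

\emph{Thinning.} Let $P_0$ contain each element of $S$ independently with probability $\gamma$. For $t\in S$, list the earlier elements of $S$ as $s_1,s_2,\dots$, in a fixed order of non-increasing influence on $t$. Call $t$ \emph{typical} when
\[ |P_0\cap\{s_1,\dots,s_j\}|\le2\gamma j\quad\text{for all }j \]
The running averages of IID variables form a reverse martingale. So, by Doob's maximal inequality, $t$ is typical with probability at least $1/2$. This event is independent of whether $t\in P_0$. Hence, we can fix an outcome in which the set $P$ of typical elements of $P_0$ satisfies $|P|\ge\gamma|S|/2$.

Fix $t\in P$, and let $\sigma_1,\sigma_2,\dots$ be the subsequence of $s_1,s_2,\dots$ that lies in $P$. If $\sigma_i=s_j$, then $j\ge i/(2\gamma)>b_0\lambda i$. Applying \eqref{eq_sparse} with $\rho=\lambda i$, we get
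\begin{equation}
\label{eq_decay}
a(\sigma_i,t)<2^{-\lambda i}\le(p/50)^i
\end{equation}

\emph{Conditioning.} Let $E$ be the event that $Z_s=1$ for all $s\in P$. Denote $\omega:=\sqrt{(1-p)/p}$, so that $1+\omega^2=1/p$. From the Fourier expansion,
\[ \EE[I_t\mid E]-\EE[I_t]=\sum_{\emptyset\ne T\subseteq\{\sigma_1,\sigma_2,\dots\}}\widehat{I_t}(T)\,\omega^{|T|} \]
Group the terms by the largest $i$ with $\sigma_i\in T$. In the $i$-th group we have $|T|\le i$, so the sum of $\widehat{I_t}(T)^2$ is at most $i\cdot a(\sigma_i,t)$. The sum of $\omega^{2|T|}$ over the group is at most $(1+\omega^2)^i=p^{-i}$. By the Cauchy--Schwarz inequality and \eqref{eq_decay},
\[ \big|\EE[I_t\mid E]-\EE[I_t]\big|\le\sum_{i\ge1}\sqrt{i\cdot50^{-i}}\le\sum_{i\ge1}5^{-i}=\frac14 \]
By Lemma~\ref{lem_budget}, $\EE[I_t\mid E]\ge1/4$ for all $t\in P$.

On $E$, the copy accepts every $t\in P$ with $I_t=1$. It never accepts more than $\kappa_\ff(n)$ rounds of $U$. Therefore, $|P|\le4\kappa_\ff(n)$, and
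\[ |U|\le(3d+3)^d|S|\le(3d+3)^d\cdot\frac{2|P|}{\gamma}\le32b_0(3d+3)^d\lambda\,\kappa_\ff(n) \]
Finally, $\lambda=\lceil\log(200n'/n)\rceil\le4\log(n'/n)$, since $n'\ge8n$. Together with the bound on rejections in Lemma~\ref{lem_budget}, this proves the theorem.
\end{proof}

\section{Realizing Admissible Functions}
\label{apx_constr}

It remains to prove Lemma~\ref{lem_random} and Theorem~\ref{thm_constr}. The lemma follows from two union bounds.

\begin{proof}[Proof of Lemma~\ref{lem_random}]
Draw $4^km$ independent uniform $k$-element subsets, and let $\mathcal S$ be the family of sets drawn.

Since $k\le m/4$, each draw lies in a given set of $m/2$ points with probability at least $4^{-k}$. So, (i) fails with probability at most $2^me^{-m}<1/3$, using $m\ge4$.

Fix $W$ of size $z$ with $1\le z\le m/2$, and denote $u:=m/z\ge2$. A draw has at least $j$ points in $W$ with probability at most $\binom kju^{-j}\le2^ku^{-j}$. Hence, it meets the threshold in (ii) with probability at most $4^{-k}u^{-40}$. The expected number of such draws is at most $\mu:=zu^{-39}$. The probability that there are at least $r:=\lceil z/4\rceil$ of them is at most
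\[ (e\mu/r)^r\le(4eu^{-39})^{z/4} \]
There are at most $(eu)^z$ sets $W$ of size $z$, and $e(4e)^{1/4}u^{-35/4}<1/50$. So, (ii) fails with probability at most $\sum_{z\ge1}50^{-z}<1/3$.
\end{proof}

For the theorem, part (i) shows that $\mathcal S_i$ alone forces enough mistakes at horizon $N_i$. For the upper bound, the screener rejects all the points of the small $X_j$. In the large $X_j$, it rejects a new point only when some set is about to become too loaded, and part (ii) shows that this is rare.

\begin{proof}[Proof of Theorem~\ref{thm_constr}]
Let $\hh:=\hh_\varphi$, with the notation of Section~\ref{sec_constr}. Identify the point $x$ with the item $(x,1,0)$. On these items, $f_{h_S}$ is the indicator of $S$. No other item can contribute to any load.

Consider a horizon $N$ s.t. $2^i\le\varphi(N)<2^{i+1}$ for some $i\ge i_0$. This covers all but finitely many $N$.

\emph{Lower bound.} Let $n:=2^{i-1}$, and consider any $(n,k)$-good screener. Present the $2n$ points of $X_i$ one at a time, stopping after $n$ acceptances. The hypotheses coming from other $X_j$ stay live, so at most $n$ points are rejected and we do reach $n$ acceptances. By part (i), the accepted points contain some $S\in\mathcal S_i$. Its function is live and has load $k_i$. Thus, $\kappa_\hh(n)\ge k_i$.

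Recall that $N_i\ge2n+1$. Either $\MH(N_i)>n$, or Proposition~\ref{prp_lower} gives
\[ \MH(N_i)\ge\frac{k_iN_i}{6n}\ge\frac{\varphi(N_i)^2}{3\cdot2^i}\ge\frac{2^i}{3} \]
Since $N\ge N_i$, in both cases $\MH(N)\ge2^i/3\ge\varphi(N)/6$.

\emph{The sizes $k_j$.} We claim that there is $C_1$, depending only on $\varphi$, s.t.
\begin{equation}
\label{eq_kj}
k_j\le C_1\,g(N)\,(j-i)\quad\text{for all }j>i
\end{equation}
Applying \eqref{eq_adm} to $N_j-1$ and $N_j$ gives $\varphi(N_j)\le2\Gamma\cdot2^j$. So, $v:=\varphi(N_j)/\varphi(N)$ satisfies $1\le v\le2\Gamma\cdot2^{j-i}$. Let $K:=N_j/N\ge1$. If $K\ge v^2$, then $g(N_j)=g(N)v^2/K\le g(N)$. Otherwise, \eqref{eq_adm} gives
\[ g(N_j)\le\Gamma^2g(N)\log 2K\le\Gamma^2g(N)\log(2v^2) \]
Since $k_j\le2g(N_j)$, the claim follows.

\emph{A screener.} Now let $n:=2^{i+3}$ and $q:=\lceil40+15C_1g(N)\rceil$. The screener accepts all the items that are not points, and all the points that it rejected before. These add nothing to the load of a live function. Any other point $x\in X_j$ is rejected exactly in the following cases:
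\begin{enumerate}
\item[(a)] $j\le i$.
\item[(b)] $x$ was already accepted four times.
\item[(c)] $j>i$, this is the first appearance of $x$, and some live $S\ni x$ contains $q-1$ distinct accepted points.
\end{enumerate}
A live set contains fewer than $q$ distinct accepted points, each accepted at most four times. So, its load is at most $4q$.

Suppose that at most $n$ rounds are accepted. Case (a) occurs fewer than $2^{i+1}=n/4$ times, and case (b) at most $n/4$ times. Assume that case (c) occurs $n/2$ times, and stop at that moment. Let $W_j$ be the set of points of $X_j$ presented so far. For $j>i$, every point of $W_j$ was either accepted or rejected under (c) on its first appearance. Hence, $\sum_{j>i}|W_j|\le3n/2<2^{i+4}$.

Each occurrence of (c) eliminates a different set $S\in\mathcal S_j$ with $|S\cap W_j|\ge q$. For $i<j\le i+4$ there are no such sets, since $k_j<q$ by \eqref{eq_kj}. For $j\ge i+5$ and $W_j\ne\emptyset$, we have $\log(2^j/|W_j|)\ge j-i-4\ge(j-i)/5\ge1$. By \eqref{eq_kj}, the threshold in part (ii) is at most $q$, so there are at most $|W_j|/4$ such sets. In total there are at most $3n/8<n/2$, a contradiction. So, there are at most $n$ rejections, and
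\begin{equation}
\label{eq_kappa_upper}
\kappa_\hh(n)\le4q=O(g(N))
\end{equation}

\emph{The dimension is finite.} Since $g(N)=O(\log 2N)$ and $n\ge\varphi(N)\ge\sqrt N$, inequality \eqref{eq_kappa_upper} gives some $n_0$ with $\kappa_\hh(n_0)<n_0$. Suppose that $\hh$ has a shattered tree of depth $2n_0$. Present its instances to an $(n_0,\kappa_\hh(n_0))$-good screener, following the edge $\{1\}$ after an acceptance and the edge $\{0,1\}$ after a rejection. At every moment, some live function equals 1 on all the accepted items. Within $2n_0$ steps, we reach either $n_0$ acceptances or $n_0+1$ rejections, and whichever comes first contradicts goodness. Hence, $\CL(\hh)<2n_0$.

\emph{Upper bound.} We can now apply Proposition~\ref{prp_upper}. Since $\varphi(N)\le n\le8\varphi(N)$, inequality \eqref{eq_kappa_upper} gives
\[ \MH(N)=O\left(\varphi(N)+\frac{g(N)N}{\varphi(N)}\right)=O(\varphi(N)) \]
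For the finitely many remaining horizons, $1\le\MH(N)\le N$, because $\MH$ is unbounded. We conclude that $\MH=\Theta(\varphi)$.
\end{proof}

\end{document}
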